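# Nearly optimal rates for decentralized optimization over randomly perturbed time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decentralized minimization of a strongly convex average of $n$ smooth convex functions. The network is an arbitrary sequence of connected graphs, fixed in advance, to which $k\in[1/n,n]$ uniformly random links are added per round. The graphs may change completely in every round. For first-order span algorithms with unrestricted messages, we determine the worst-case number of communication rounds up to polylogarithmic factors, in terms of $n$, $k$ and the local and global smoothness constants. With one random link per round and a common smoothness constant, it is $\tilde\Theta\big((n^{2/3}+\sqrt{n\kappa})\log(1/\varepsilon)\big)$, where $\kappa\ge2$ is the condition number. Without random links, the coefficient of $\sqrt\kappa$ is $n$. Computing a single average can still take $\Omega(n^{2/3})$ rounds, so the new coefficient $\sqrt n$ is polynomially smaller than the consensus time.

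## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$
Node $i$ can evaluate $\nabla f_i$ and exchange messages with its current neighbors. The communication graph changes from round to round.

Rogozin et al. [1] accelerate optimization in this setting by running a consensus subroutine after each gradient step. Up to logarithms, the cost is the number of steps, $\sqrt\kappa$, times the consensus time $\chi$. Kovalev et al. [3] proved that this product cannot be improved. Their network is a star with a moving center, for which $\chi=n$. Static networks, in contrast, admit the rate $\sqrt{\chi\kappa}$ [2].

We ask how much of this lower bound survives a small random perturbation. An adversary still chooses a connected graph for every round, and a few random links are then added for that round only.

Our approach rests on the different costs of three tasks. With one random link per round, and up to logarithms:

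- delivering a message to a prescribed node can take $n^{2/3}$ rounds;
- collecting the messages of all nodes at *some* node, which we do not get to choose, takes at most $\sqrt n$ rounds;
- handing a message to $b$ independent uniformly random nodes takes at most $\sqrt{nb}$ rounds.

Consensus requires the first task. The other two simulate a moving server that pays $\sqrt{nb}$ for a minibatch of size $b$. We design an accelerated method whose minibatch sizes have square roots summing to $\tilde O(\sqrt\kappa)$ per halving of the error. It needs only one exact gradient per halving.

### 1.1 Related work

The rate $\chi\sqrt\kappa\log(1/\varepsilon)$ is attained by ADOM+ [3] and Acc-GT [4]. Attempts to recover the factor $\sqrt\chi$ have concentrated on slowly changing graphs, with negative results in [5] and positive ones in [6]. We place no limit on the rate of change. Lower bounds involving global rather than local constants are studied in [7].

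Dinitz et al. [8] introduced the smoothed analysis of dynamic networks. They showed that $k\le\sqrt n$ random edge changes per round reduce the worst-case flooding time to $\tilde\Theta(n^{2/3}k^{-1/3})$. Meir et al. [9] considered fractional $k$ and adaptive adversaries. Our model is a variant in which edges are only added. The first half of Lemma 2.7 is the flooding argument of [8]. The doubling step in Corollary 2.6 is known from the theory of nonsplit graphs [10].

Our optimization method uses the negative momentum of Katyusha [11] and the restarted linear coupling of [12]. Nested gradient estimators appear in [13] for nonconvex problems. The additional ingredient here is that both sequences of the accelerated method are pulled toward their past averages at every dyadic time scale. The lower bound uses the moving star and the split quadratic of [3, 14], with a new analysis of how random links interact with the star.

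### 1.2 Summary of contributions

Let $L_l$ and $L_g$ bound the largest and the average smoothness constant of the $f_i$. Let $\mu$ be the strong convexity constant of $f$, and put $\kappa_g=L_g/\mu$. Define
$$
\Phi=\min\Big\{\Big(\frac{n^2}{k}\Big)^{1/3},\ \frac nk\Big\},\qquad
D=\min\Big\{\Phi,\ \sqrt{\frac{nL_l}{kL_g}}\Big\}. \tag{2}
$$
For connected graphs fixed in advance, unrestricted messages, $1/n\le k\le n$ and $\kappa_g\ge2$, we prove that the round complexity of span algorithms is
$$
\tilde\Theta\Big(\big(\Phi+D\sqrt{\kappa_g}\big)\log\frac1\varepsilon\Big)
$$
(Theorems 3.2 and 3.3). Throughout, a tilde hides factors polylogarithmic in $n$, $\kappa_g$, $\log(1/\varepsilon)$ and the inverse failure probability. Each node computes $\tilde O(\sqrt{\kappa_g}\log(1/\varepsilon))$ gradients, which matches [1] up to these factors.

For $k=1$ and $L_l=L_g$, the bounds compare as follows, with logarithms omitted.

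| Setting | Rounds |
|---|---|
| Adversarial graphs only, lower bound [3] | $n\sqrt{\kappa_g}$ |
| Both kinds of links, Nesterov's method with the flooding bound of [8] | $n^{2/3}\sqrt{\kappa_g}$ |
| Both kinds of links, our upper and lower bounds | $n^{2/3}+\sqrt{n\kappa_g}$ |

Our main algorithm assumes that the endpoints of a random link recognize it as random. Proposition 3.4 removes this assumption at an exponential cost in local work. It also gives separate, weaker bounds for short messages on the adversarial graphs and for an adaptive adversary.

## 2 Sampling oracle framework

This section builds a stochastic oracle for $f$ from the network.

### 2.1 Preliminaries

**Assumption 2.1.** Each $f_i$ is convex and $L_i$-smooth, and $f$ is $\mu$-strongly convex. The nodes know $\mu$ and bounds $L_l\ge\max_iL_i$ and $L_g\ge\frac1n\sum_iL_i$ with $L_g\le L_l\le nL_g$.

Let $x^*$ be the minimizer, $f^*=f(x^*)$, and $x^0$ the common initial point. We call $x$ an *$\varepsilon$-solution* if $\|x-x^*\|^2\le\varepsilon\|x^0-x^*\|^2$.

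Write $B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Averaging the standard inequality [14, Theorem 2.1.5] over $i$ gives
$$
\rho^2(x,y):=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le 2L_lB(x,y). \tag{3}
$$

**Assumption 2.2.** There are $n\ge4$ numbered nodes, which know $n$ and a rate $k\in[1/n,n]$.

- *Backbone.* Round $t$ has a connected graph $G^t$. The sequence $(G^t)$ is deterministic and unknown to the nodes.
- *Random links.* Link $i=1,2,\dots$ is present only in round $\lceil i/k\rceil$. It joins a *tail* and a *head*, and works in both directions. All tails and heads are independent uniformly random nodes. The endpoints see the index and orientation of the link.
- *Messages.* In a round, a node may send anything it knew at the start of that round over each incident edge or link.

Under this assumption, $1\le\sqrt{n/k}\le D\le\Phi\le n$.

We say that $u$ *reaches* $v$ in a time interval if $v$ receives the initial information of $u$ when all nodes forward everything they know. We use two elementary facts.

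**(F1)** Using only the backbone for $t$ rounds, every node reaches at least $\min\{n,t+1\}$ nodes and is reached by at least that many. Indeed, every nontrivial cut is crossed in every round. These sets are deterministic.

**(F2)** Any $t$ consecutive rounds contain between $\lfloor kt\rfloor$ and $kt+1$ links.

**Definition 2.3.** A *$b$-query* at $(x,x')$ returns a random vector $s$ such that, conditionally on the past,
$$
\mathbb E s=\nabla f(x)-\nabla f(x'),\qquad \mathbb E\|s-\mathbb Es\|^2\le\rho^2(x,x')/b .
$$

The mean of $\nabla f_i(x)-\nabla f_i(x')$ over $b$ independent uniform indices is a valid answer. So is the exact difference.

### 2.2 Communication lemmas

Fix an integer $\Lambda\ge\log_2n$, which controls the failure probabilities. Each lemma applies from any fixed starting time, and all intervals have predetermined lengths.

**Lemma 2.4 (scatter).** Let $1\le b\le nk$ and $\Delta=\sqrt{nb/k}$. Let $U$ be the set that a node $u$ reaches through the backbone in $\lceil\Delta\rceil$ rounds. With probability at least $1-2e^{-\Lambda}$, the next $\lceil20\Lambda\Delta\rceil$ rounds contain at least $\Lambda b$ odd-indexed and at least $\Lambda b$ even-indexed links with tails in $U$.

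*Proof.* We have $1\le\Delta\le n$ and $k\Delta\ge1$. By (F1), $|U|\ge\Delta$. By (F2), there are at least $8\Lambda k\Delta$ links of each parity. The number of them with tail in $U$ is binomial with mean $m\ge8\Lambda k\Delta^2/n=8\Lambda b$. By the Chernoff bound, it is below $m/2$ with probability at most $e^{-m/8}\le e^{-\Lambda}$. ∎

The next lemma is the main step. It shows that any two messages meet quickly, even though either one may need much longer to reach a given node.

**Lemma 2.5 (meeting).** With probability at least $1-2n^32^{-\Lambda}$, every two nodes reach a common node within $O(\Lambda^2\sqrt{n/k})$ rounds.

*Proof.* Take $m=\lfloor\log_2n\rfloor+1$ consecutive phases, each as long as the whole interval in Lemma 2.4 with $b=1$. Let $Z_r(u)$ be the set that $u$ reaches during phases $r+1,\dots,m$. In particular, $Z_m(u)=\{u\}$. Put
$$
P_r=\{(u,v): Z_r(u)\cap Z_r(v)\neq\emptyset\}.
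$$
Let $Q_r=P_r$ if $|P_r|\ge n^2/2$, and let $Q_r$ be the complement of $P_r$ otherwise. Then $|Q_r|\ge n^2/2$, and $Q_r$ depends only on links after phase $r$.

Let $E_r$ be the following event: for every ordered pair $(u,v)$, including those with $u=v$, there is $(u',v')\in Q_r$ such that $u$ reaches $u'$ and $v$ reaches $v'$ during phase $r$.

To bound its probability, condition on all later links and on the tails in phase $r$. Except with probability $2ne^{-\Lambda}$, the conclusion of Lemma 2.4 holds for every node. For given $(u,v)$, pair the first $\Lambda$ odd links supplied for $u$ with the first $\Lambda$ even links supplied for $v$. Their heads form $\Lambda$ independent uniform pairs, and each pair lies in $Q_r$ with probability at least $1/2$. Hence
$$
\Pr(E_r\text{ fails})\le 2ne^{-\Lambda}+n^22^{-\Lambda}\le2n^22^{-\Lambda}.
$$
Since $m\le n$, all the events $E_r$ hold with the claimed probability. Assume that they do.

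Suppose that $Q_r\ne P_r$ for every $r$. Apply $E_r$ to the pair $(u,u)$. It shows that $Z_{r-1}(u)$ contains two disjoint sets $Z_r(u')$ and $Z_r(v')$. Thus
$$
\min_u|Z_{r-1}(u)|\ge2\min_u|Z_r(u)|,
$$
which gives $\min_u|Z_0(u)|\ge2^m>n$, a contradiction.

So $Q_r=P_r$ for some $r$. Then $E_r$ says that $Z_{r-1}(u)$ intersects $Z_{r-1}(v)$ for all $u,v$. Nodes keep their own information, so $Z_0(u)\supseteq Z_{r-1}(u)$, and the claim follows. ∎

**Corollary 2.6 (gather).** With probability at least $1-2n^42^{-\Lambda}$, some node is reached by all nodes within $O(\Lambda^3\sqrt{n/k})$ rounds.

*Proof.* Apply Lemma 2.5 to $\lceil\log_2n\rceil$ consecutive intervals. By induction, after $r$ intervals every set of at most $2^r$ nodes has reached a common node. ∎

**Lemma 2.7 (broadcast).** With probability at least $1-ne^{-\Lambda}$, a given node reaches all nodes within $O(\Lambda\Phi)$ rounds.

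*Proof.* We prove a bound for each term in the definition of $\Phi$.

Let $\Delta=(n^2/k)^{1/3}$, so that $1\le\Delta\le n$ and $k\Delta\ge1$. Take three intervals of lengths $\lceil\Delta\rceil$, $\lceil2\Lambda\Delta\rceil$ and $\lceil\Delta\rceil$. By (F1), the source reaches a fixed set of at least $\Delta$ nodes in the first interval. Likewise, a fixed set of at least $\Delta$ nodes reaches a given target in the third. The middle interval has at least $\Lambda k\Delta$ links. Each joins these two sets with probability at least $\Delta^2/n^2$. So the target is missed with probability at most $e^{-\Lambda}$.

For the term $n/k$, use blocks of $\lceil n/k\rceil$ rounds and the first $n$ links of each block. Suppose that $I<n$ nodes are informed at the start of a block, and put $y=\min\{I,n-I\}$. An uninformed node is the head of a link with an initially informed tail with probability
$$
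1-(1-I/n^2)^n\ge I/(2n).
$$
These events are pairwise negatively correlated. The number $N$ of them that occur therefore has mean $m\ge y/4\ge1/4$, and $\mathbb EN^2\le m^2+m\le5m^2$. The Paley–Zygmund inequality gives $\Pr(N\ge y/8)\ge1/20$. After $O(\log n)$ such successful blocks, all nodes are informed. By the Chernoff bound, $O(\Lambda)$ blocks suffice except with probability $e^{-\Lambda}$. ∎

### 2.3 Sampling oracle for $f$

We run a centralized method on the network. A *leader* is a node that holds the current state of this method. There may be several leaders, but their states will always coincide.

**Lemma 2.8.** Suppose that there is a leader. A $b$-query can be answered in
$$
O\Big(\Lambda\min\big\{\sqrt{nb/k},\ \Phi\big\}+\Lambda^3\sqrt{n/k}\Big)
$$
rounds, after which there is again a leader. An exact gradient of $f$ takes $O(\Lambda^3\Phi)$ rounds. Each node computes at most two gradients. Except with probability $3n^42^{-\Lambda}$, the procedure succeeds and agrees with an ideal oracle satisfying Definition 2.3.

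*Proof.* First suppose that $\sqrt{nb/k}\le\Phi$, which implies $b\le nk$. The leaders flood the query for the time specified in Lemma 2.4. Call a link in this interval *active* if its tail knows the query at the start of the link's round. The head $v$ of an active link records the link's index and computes $\nabla f_v(x)-\nabla f_v(x')$.

Every node then floods a report for the time specified in Corollary 2.6. The report contains the node's records, if any, and the state if the node is a leader. A node that receives all $n$ reports averages the vectors of the first $b$ active links and becomes a new leader. All new leaders compute the same answer.

Reveal the links in index order, each tail before its head. Whether a link is active is decided before its head is revealed. The heads of successive active links are therefore independent and uniform. If there are fewer than $b$, complete the list with auxiliary independent uniform nodes. This defines the ideal oracle. By Lemma 2.4, the completion is needed with probability at most $2e^{-\Lambda}$.

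If $\sqrt{nb/k}>\Phi$, or if an exact gradient is requested, broadcast the query by Lemma 2.7. Then gather the contributions of all nodes. In both cases, adding the failure probabilities gives the stated bound. ∎

## 3 Algorithm and results

### 3.1 A multiscale accelerated method

Let $J$ be the least positive integer with $2^J\ge6(J+1)\sqrt{\kappa_g}$. For $0\le j\le J$, set
$$
T=2^J,\qquad \theta=\frac1{2\sqrt{\kappa_g}},\qquad
\omega_j=\frac{2^{-j}}{\sum_{i=0}^J2^{-i}},\qquad
b_j=\Big\lceil48\cdot4^j\frac{L_l}{L_g}\Big\rceil .
$$
Then $J=O(\log 2\kappa_g)$ and $T\le12J\sqrt{\kappa_g}$.

At *level* $j$, divide the steps $0,\dots,T-1$ into consecutive blocks of length $2^j$. During step $t$, let $\bar x_j$ and $\bar z_j$ be the means of the $x$-iterates and $z$-iterates over the last completed level-$j$ block. Before the first such block is completed, both equal the input $x^{\rm in}$.

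> **Algorithm 1 (one epoch).** Input: $x^{\rm in}$.
>
> 1. Compute $\nabla f(x^{\rm in})$ exactly.
> 2. For $t=0,\dots,T-1$:
>    - Set $\hat z=\sum_{j=0}^J\omega_j\bar z_j$ and $y^t=\theta\hat z+(1-\theta)\sum_{j=0}^J\omega_j\bar x_j$.
>    - Set $w_0=y^t$, and $w_j=\bar x_j$ for $1\le j\le J$.
>    - For each $j<J$ such that $2^j$ divides $t$, replace $s_j$ by the answer to a $b_j$-query at $(w_j,w_{j+1})$.
>    - Set $g^t=\nabla f(x^{\rm in})+\sum_{j<J}s_j$.
>    - Set $z^t=\hat z-g^t/(2L_g\theta)$ and $x^t=y^t+\theta(z^t-\hat z)$.
> 3. Return $x^{\rm out}=\frac1T\sum_tx^t$.

The state consists of $O(J)$ vectors. Level $j$ makes $T/2^j$ queries of size proportional to $4^j$. When a query costs the square root of its size, all levels are therefore equally expensive, up to a constant.

**Lemma 3.1.** Under Assumption 2.1, with an oracle satisfying Definition 2.3,
$$
\mathbb Ef(x^{\rm out})-f^*\le\tfrac12\big(f(x^{\rm in})-f^*\big).
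$$

### 3.2 Complexity result for Algorithm 1

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1/2]$. Set
$$
K=\Big\lceil\log_2\frac{2\kappa_g}{\varepsilon\delta}\Big\rceil,\qquad
\Lambda=\Big\lceil\log_2\frac{12n^4TK}{\delta}\Big\rceil .
$$
Run $K$ consecutive epochs from $x^0$, answer the queries by Lemma 2.8, and broadcast the result. With probability at least $1-\delta$, every node obtains an $\varepsilon$-solution. This takes
$$
O\big(\Lambda^4(\Phi+D\sqrt{\kappa_g})K\big)
$$
communication rounds and $O(\sqrt{\kappa_g}\log(2\kappa_g)K)$ gradient computations per node.

Lemma 3.1 and Theorem 3.2 are proved in Appendix A. The bounds involve neither the dimension nor the spectral gaps of the backbone.

The contraction assumption of [1] allows disconnected graphs, but it forces the union of any $\tau$ consecutive graphs to be connected. Treating $\tau$ rounds as one gives Assumption 2.2 with rate $k\tau$. So if $k\tau\in[1/n,n]$, Theorem 3.2 holds with $k$ replaced by $k\tau$ and the number of rounds multiplied by $\tau$.

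### 3.3 Lower bound

As in [2, 3], a *span algorithm* starts with memory $\{0\}$ at each node. Between rounds, a node may add to its memory any finite number of linear combinations of stored vectors, and gradients of its own function at stored vectors. In a round, it may copy the memories of its neighbors. Its output must lie in its memory.

The method of Theorem 3.2 with $x^0=0$ is a span algorithm. Following [3], we state the lower bound in $\ell_2$, where Theorem 3.2 also holds.

**Theorem 3.3.** Let $n\ge4$, $1/n\le k\le n$, $2\mu\le L_g\le L_l\le nL_g$ and $\varepsilon\le1/2$. There is a backbone of stars with the following properties.

1. For two particular nodes, with probability greater than $1/2$, the first does not reach the second within the first $\lfloor\Phi/8\rfloor$ rounds.
2. Suppose that a span algorithm, on every instance satisfying Assumption 2.1, gives all nodes an $\varepsilon$-solution in $N$ rounds with probability at least $1/2$. Then, for an absolute constant $c>0$,
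$$
N\ge\frac{c}{\ln^2n}\big(\Phi+D\sqrt{\kappa_g}\big)\ln\frac1\varepsilon .
$$

This holds even if the algorithm knows all graphs and links in advance.

The proof is in Appendix B. Part 1 shows that consensus needs $\Omega(\Phi)$ rounds. By (2), the coefficient of $\sqrt{\kappa_g}$ rises from $\sqrt{n/k}$ to this consensus time as the ratio $L_l/L_g$ grows.

### 3.4 Relaxing the model

Each part of the next statement relaxes one feature of Assumption 2.2. We do not claim that the parts can be combined. The proof is in Appendix C.

**Proposition 3.4.** The accuracy and probability guarantees of Theorem 3.2 can be met in each of the following settings.

**(a) Hidden links.** Suppose that nodes cannot distinguish random links from backbone edges. Then $\tilde O((\Phi+D\sqrt{\kappa_g})\log(1/\varepsilon))$ rounds suffice, with exponentially large local work and messages.

**(b) Short backbone messages.** Let $k=1$. Then $\tilde O((n+\sqrt{nL_l/\mu})\log(1/\varepsilon))$ rounds suffice with $O(J)$ vectors per backbone message and $O(n+J)$ vectors on the single random link. Messages also carry integer labels whose length does not depend on $d$.

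**(c) Adaptive adversary.** Let $k=1$, and let $G^t$ depend on everything before round $t$. Then $\tilde O((n+n^{7/12}\sqrt{L_l/\mu})\log(1/\varepsilon))$ rounds suffice.

## 4 Conclusion

Over worst-case time-varying networks, the complexity of optimization is the product of the consensus time and $\sqrt\kappa$. After a small random perturbation, this is no longer true. For $k=1$, equal smoothness constants and a backbone fixed in advance, consensus costs $n^{2/3}$ rounds, while the optimal coefficient of $\sqrt\kappa$ is $\sqrt n$, both up to logarithms.

Three questions remain open. Against an adaptive adversary, our bounds place this coefficient between $n^{1/2}$ and $n^{7/12}$. For hidden links, we have no computationally efficient method with the optimal number of rounds. We also do not know whether the rate survives when every message, including those on random links, holds a single vector.

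## References

[1] A. Rogozin, V. Lukoshkin, A. Gasnikov, D. Kovalev, E. Shulgin. Towards accelerated rates for distributed optimization over time-varying networks. arXiv:2009.11069.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[3] D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469.

[4] H. Li, Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596.

[5] D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817.

[6] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.

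[7] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.

[8] M. Dinitz, J. Fineman, S. Gilbert, C. Newport. Smoothed analysis of dynamic networks. Distributed Computing, 2018.

[9] U. Meir, A. Paz, G. Schwartzman. Models of smoothing in dynamic networks. DISC, 2020.

[10] B. Charron-Bost, A. Schiper. The Heard-Of model: computing in distributed systems with benign faults. Distributed Computing, 2009.

[11] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

[12] Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. ITCS, 2017.

[13] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[14] Yu. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

## Appendix A. Proof of Theorem 3.2

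### A.1 Gradient step

For random points $x$ and $z$, write
$$
e(x)=\mathbb Ef(x)-f^*,\qquad r(z)=L_g\theta^2\,\mathbb E\|z-x^*\|^2 .
$$

**Lemma A.1.** At every step $t$ of Algorithm 1,
$$
e(x^t)+r(z^t)\le\sum_{j=0}^J\omega_j\big[(1-\theta)e(\bar x_j)+r(\bar z_j)\big]. \tag{4}
$$

*Proof.* Put $B_j=B(\bar x_j,y^t)\ge0$ and $R_j=\|\bar z_j-z^t\|^2$. We have
$$
x^t=\theta z^t+(1-\theta)\sum_j\omega_j\bar x_j,\qquad
\|x^t-y^t\|^2\le\theta^2\sum_j\omega_jR_j .
$$
Apply $L_g$-smoothness of $f$ at $y^t$, and use that the linearization of $f$ at $y^t$ is at most $f^*$ at $x^*$. This gives
$$
f(x^t)-f^*\le(1-\theta)\sum_j\omega_j\big(f(\bar x_j)-f^*-B_j\big)
+\theta\langle\nabla f(y^t),z^t-x^*\rangle+\frac{L_g\theta^2}2\sum_j\omega_jR_j. \tag{5}
$$

The points $w_j$ and $w_{j+1}$ are constant within a level-$j$ block, so $s_j$ was drawn at their current values. Let $\zeta_j=s_j-\nabla f(w_j)+\nabla f(w_{j+1})$. Since $w_J=x^{\rm in}$, we have $\nabla f(y^t)=g^t-\sum_{j<J}\zeta_j$.

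From $g^t=2L_g\theta\sum_j\omega_j(\bar z_j-z^t)$ we obtain
$$
\theta\langle g^t,z^t-x^*\rangle
=L_g\theta^2\sum_j\omega_j\big(\|\bar z_j-x^*\|^2-\|z^t-x^*\|^2-R_j\big). \tag{6}
$$
By Young's inequality,
$$
-\theta\langle\zeta_j,z^t-x^*\rangle
\le-\theta\langle\zeta_j,\bar z_j-x^*\rangle+\frac{L_g\theta^2}2\omega_jR_j+\frac{\|\zeta_j\|^2}{2L_g\omega_j}. \tag{7}
$$
The first term on the right has mean zero, because $\bar z_j$ is determined before $s_j$ is drawn.

For the last term, the triangle inequality and (3) give, for every outcome,
$$
\rho^2(w_j,w_{j+1})\le2\rho^2(w_j,y^t)+2\rho^2(w_{j+1},y^t)\le4L_l(B_j+B_{j+1}).
$$
This includes $j=0$, where $\rho(w_0,y^t)=0$. Since $\omega_j\ge2^{-j-1}$, we have $b_j\ge12L_l/(L_g\omega_j^2)$. Definition 2.3 and the relation $\omega_j=2\omega_{j+1}$ now yield
$$
\sum_{j<J}\frac{\mathbb E\|\zeta_j\|^2}{2L_g\omega_j}
\le\sum_{j<J}\frac{\omega_j}6\,\mathbb E(B_j+B_{j+1})
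\le\frac12\sum_{j=0}^J\omega_j\,\mathbb EB_j. \tag{8}
$$

Substitute (6) and (7) into (5), take expectations, and apply (8). The total coefficient of each $R_j$ is nonpositive. So is that of each $B_j$, because $\theta\le1/2$. What remains is (4). ∎

### A.2 One epoch: proof of Lemma 3.1

Fix a level $j$, and write $\bar x_j^t$ for the value of $\bar x_j$ at step $t$. In the first block it equals $x^{\rm in}$. In each later block it is the mean of the iterates in the preceding block. By convexity and nonnegativity of $f-f^*$,
$$
\sum_te(\bar x_j^t)\le2^je(x^{\rm in})+\sum_te(x^t).
$$
The same inequality holds for $r$ and the $z$-iterates.

Sum (4) over $t$, and use $\sum_j\omega_j=1$ and $\sum_j2^j\omega_j\le J+1$. The terms $r(z^t)$ cancel, leaving
$$
\theta\sum_te(x^t)\le(J+1)\big(e(x^{\rm in})+r(x^{\rm in})\big).
$$
Strong convexity gives $r(x^{\rm in})\le2\kappa_g\theta^2e(x^{\rm in})=e(x^{\rm in})/2$. Therefore
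$$
e(x^{\rm out})\le\frac1T\sum_te(x^t)\le\frac{3(J+1)\sqrt{\kappa_g}}T\,e(x^{\rm in})\le\frac12e(x^{\rm in}).\qquad∎
$$

### A.3 Putting the proof together

Consider first the run with the ideal oracle. Lemma 3.1, smoothness and strong convexity show that its final point $x$ satisfies
$$
\mathbb E\|x-x^*\|^2\le\kappa_g2^{-K}\|x^0-x^*\|^2\le\frac{\varepsilon\delta}2\|x^0-x^*\|^2 .
$$
By Markov's inequality, $x$ is an $\varepsilon$-solution except with probability $\delta/2$.

An epoch makes $2T-1$ oracle calls, including the exact gradient. Together with the final broadcast, there are at most $2TK$ operations. Initially every node is a leader. By Lemmas 2.7 and 2.8, the network reproduces the ideal run and delivers its result, except with probability $6n^4TK2^{-\Lambda}\le\delta/2$. Each node computes at most $4TK$ gradients.

It remains to count rounds. We have $\min\{\sqrt{nb_j/k},\Phi\}\le7\cdot2^jD$, $\sqrt{n/k}\le D$ and $J\le\Lambda$. Hence an epoch takes
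$$
O(\Lambda^3\Phi)+\sum_{j<J}\frac T{2^j}\,O\big(\Lambda2^jD+\Lambda^3D\big)
=O(\Lambda^3\Phi+\Lambda^3TD)
$$
rounds. The bound $T\le12\Lambda\sqrt{\kappa_g}$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.3

### B.1 The network

Reserve $\lceil n/2\rceil$ nodes as hubs. Let $G^t$ be the star whose center $h_t$ cycles through them. Among the remaining nodes, choose disjoint sets $Y_1,Y_2$ of size $a$, where $1\le a\le n/4$. Put $Y=Y_1\cup Y_2$.

A *journey* is a walk along edges and links used in strictly increasing rounds. A *visit* is an occurrence of a node of $Y$ in its vertex sequence. Waiting at a node does not create another visit. A *trail* is a nonempty walk along links with increasing indices.

Consider an interval containing $M$ links. For node sets $P$ and $Q$, let $N_{PQ}$ be the number of trails from $P$ to $Q$. There are at most $(2M)^r/r!$ ways to choose $r$ links and their directions. Each choice forms such a trail with probability $|P||Q|/n^{r+1}$. Therefore
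$$
\mathbb EN_{PQ}\le\frac{2M|P||Q|}{n^2}e^{2M/n},\qquad
\Pr(\text{some trail has length }r)\le\frac{n(2M/n)^r}{r!}. \tag{9}
$$

Now take an interval of at most $\lceil n/2\rceil$ rounds. Its centers are distinct, and we denote their set by $X$. Each backbone step of a journey is either an *in-step*, which enters the current center, or an *out-step*, which leaves it. These steps cut the journey into *runs*, each of which is a trail or a single node.

**Proof of part 1.** Let $a=1$, and consider the first $N$ rounds, where $1\le N\le\Phi/8$. The case $N=0$ is trivial.

Given a journey from $Y_1$ to $Y_2$, take the run just before its first out-step, or its last run if it has no out-step. This run starts in $Y_1$ or at an earlier center. It ends at a later center or in $Y_2$. Its endpoints differ, so it is a trail with both ends in $X\cup Y$.

Here $|X\cup Y|\le3N$ and $M\le kN\le n/8$. By (9), such a trail exists with probability at most
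$$
18e^{1/4}\,\frac{kN^3}{n^2}\le\frac{18e^{1/4}}{512}<\frac12.\qquad∎
$$

**Lemma B.1.** Let $W=\big\lceil\frac12\min\{\Phi,n/\sqrt{ka}\}\big\rceil$. In any interval of $W$ rounds, the maximum number of visits of a journey has expectation at most $C\ln n$, for an absolute constant $C$.

*Proof.* The minimum in the definition of $W$ is at least $1$, so $W$ does not exceed it. Also $W\le\lceil n/2\rceil$. We have $|X|=W$ and $M\le kW+1\le2n$. Since $kW^3\le n^2$ and $kaW^2\le n^2$, (9) shows that $N_{XX}$, $N_{XY}$ and $N_{YX}$ all have expectation $O(1)$. It also gives a number $R=O(\ln n)$ such that no trail has length $R$, except with probability $1/n$.

Fix a journey. Call a run *free* if it is neither preceded by an in-step nor followed by an out-step.

A run that is not free starts or ends in $X$. Each visit in it determines a trail from $X$ to $Y$ or from $Y$ to $X$, and different visits determine different trails. So these runs contain at most $N_{XY}+N_{YX}$ visits in total.

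Between two consecutive free runs, there is a run preceded by an in-step and followed by an out-step. It joins two different centers, so it is a trail counted by $N_{XX}$. Hence there are at most $1+N_{XX}$ free runs.

If no trail has length $R$, every journey therefore has at most
$$
N_{XY}+N_{YX}+R(1+N_{XX})
$$
visits. In the remaining case, it has at most $W+1\le n$ visits. Taking expectations proves the lemma. ∎

### B.2 The functions

For $x=(x_1,x_2,\dots)\in\ell_2$, put $x_0=1$ and define
$$
q_1(x)=\sum_{s\ge0}(x_{2s}-x_{2s+1})^2,\qquad
q_2(x)=\sum_{s\ge1}(x_{2s-1}-x_{2s})^2 .
$$
Let $f_i=\frac\mu2\|x\|^2+\frac{L_l}{16}q_p$ for $i\in Y_p$, $p=1,2$. Let $f_i=\frac\mu2\|x\|^2$ for all other nodes.

The largest smoothness constant is $\mu+L_l/4\le L_l$. The average is $\mu+aL_l/(2n)$, which is at most $L_g$ whenever $a\le nL_g/L_l$. Under this condition, Assumption 2.1 holds.

The optimality conditions give $x^*_s=\sigma^s$, where $\sigma\in(0,1)$ solves
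$$
\frac{(1-\sigma)^2}{\sigma}=\gamma,\qquad\gamma=\frac{8n\mu}{aL_l}.
$$
This equation says that $2\sinh\big(\frac12\ln\frac1\sigma\big)=\sqrt\gamma$, and also that $\sigma+1/\sigma=2+\gamma$. Hence
$$
\ln(1/\sigma)\le\min\{\sqrt\gamma,\ \ln(2+\gamma)\}. \tag{10}
$$

If $x$ is supported on the first $m$ coordinates, then $\|x-x^*\|^2\ge\sigma^{2m}\|x^*\|^2$. An $\varepsilon$-solution therefore requires
$$
m\ge m_\varepsilon:=\frac{\ln(1/\varepsilon)}{2\ln(1/\sigma)}.
$$

Define the *progress* of a node as the largest index of a nonzero coordinate in its memory, or zero if there is none. Local computation in $Y_1$ can only raise an even progress by one. Local computation in $Y_2$ can only raise an odd progress by one. Other nodes cannot raise their progress locally, and communication at most passes on the largest progress among neighbors. Consecutive increases thus take place at different nodes of $Y$. By induction, progress $m$ requires a journey with at least $m$ visits.

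### B.3 Proof of part 2

On the instance with $a=1$, the node of $Y_2$ holds only zero until the node of $Y_1$ reaches it. Zero is not an $\varepsilon$-solution, so part 1 gives $N>\Phi/8$. For every admissible $a$, we have $W\le\Phi$, and hence $\lceil N/W\rceil\le9N/W$.

Split the $N$ rounds into intervals of length $W$. By Lemma B.1, the expected maximum progress is at most $9C(N/W)\ln n$. Success with probability $1/2$ forces this expectation to be at least $m_\varepsilon/2$. Thus
$$
N\ge\frac{W\ln(1/\varepsilon)}{36C\ln n\,\ln(1/\sigma)}. \tag{11}
$$

We apply (11) to two instances.

- Take $a=1$. Since $n/\sqrt k\ge\Phi$, we have $W\ge\Phi/2$. Also $\gamma\le4n$. By (10), $N=\Omega\big(\Phi\ln(1/\varepsilon)/\ln^2n\big)$.
- Take $a=\max\{1,\lfloor nL_g/(4L_l)\rfloor\}$. Then $a\le n/4$ and $nL_g/(8L_l)\le a\le nL_g/L_l$. Hence $W\ge D/2$ and $\gamma\le64/\kappa_g$. By (10), $N=\Omega\big(D\sqrt{\kappa_g}\ln(1/\varepsilon)/\ln n\big)$.

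Averaging these two bounds proves the theorem. ∎

## Appendix C. Proof of Proposition 3.4

Throughout, we enlarge $\Lambda$ by $O(\log n)$ to cover the additional union bounds.

### C.1 Hidden links

There are finitely many possible sequences of links over the duration of the algorithm. Run one copy of the algorithm for each sequence, all in parallel, with accuracy $\varepsilon/\kappa_g^2$ and failure probability $\delta/2$. The copy for the true sequence behaves as in Theorem 3.2. Let $x'$ be its output.

Node 1 broadcasts the outputs it holds. Every node then broadcasts its gradients at these points. All nodes select the point $x$ with the smallest $\|\nabla f(x)\|$. This takes $\tilde O(\Phi)$ further rounds, and
$$
\|x-x^*\|\le\frac{\|\nabla f(x)\|}\mu\le\frac{\|\nabla f(x')\|}\mu\le\kappa_g\|x'-x^*\|.\qquad∎
$$

### C.2 Short backbone messages

We now allow competing states. Each has a *key*, which is a list of integers. In every round, a node keeps and forwards the state with the lexicographically smallest key it knows. Call the state with the smallest key in the whole network *true*. It spreads exactly as it would without competitors.

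**Sampling.** For a $b$-query with $b<n$, create $b$ slots and assign link $i$ to slot $i\bmod b$. Flood the states for the time specified in Lemma 2.4. When the head of link $i$ receives a state over that link, it creates a *token* for that state and slot. The token contains the head's gradient difference and the label $i$. A node keeps only tokens of its current state, and only the one with the smallest label in each slot.

After the first $\lceil\sqrt{nb}\rceil$ rounds, each slot is assigned at least $\Lambda\sqrt{n/b}$ links. The tail of each holds the true state with conditional probability at least $\sqrt{b/n}$. So every slot receives a token of the true state, except with probability $be^{-\Lambda}$. Call the first such token in each slot true. As in Lemma 2.8, the heads that create the true tokens form an independent uniform sample.

**Summation.** Sum the slots along a binary tree in $\lceil\log_2b\rceil$ stages. In a stage, pair the slots, carrying over an unpaired slot if there is one. Group the rounds into blocks of length $b$. The tokens of pair $p$ use the backbone only in round $p$ of each block, whereas random links carry all tokens.

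Each pair thus sees a network satisfying Assumption 2.2 with rate $b$, with blocks in place of rounds. By Lemma 2.5, its two true tokens meet within $\tilde O(\sqrt{n/b})$ blocks. At the end of the stage, any node holding tokens for both slots adds their vectors and their labels. The sum of the true tokens has a strictly smaller label than any other combination for the true state. It is therefore never suppressed.

After the last stage, holders of a final token update their state and append the token's label to its key. All old states are discarded. The new true state is the correct successor of the old one. The query takes $\tilde O(\sqrt{nb})$ rounds.

For $b\ge n$, or for an exact gradient, flood the state for $n-1$ rounds. Let node $i$ fill slot $i$, and sum the $n$ slots in the same way. This takes $\tilde O(n)$ rounds.

A backbone message contains one state and at most two tokens. A random link carries one state and at most $n$ tokens. Summing the query costs as in A.3 proves (b). ∎

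### C.3 Adaptive adversary

Lemma 2.4 remains valid after conditioning on the set $U$. The heads of successive active links also remain independent and uniform. We use the keys from C.2 and answer a query in one of two ways.

*Sequential sampling.* Apply the procedure of C.2 with a single slot $b$ times, accumulating the gradient differences in the state. No tokens need to meet. The cost is $\tilde O(b\sqrt n)$.

*Parallel sampling.* After $\lceil n^{2/3}\rceil$ rounds, any two nodes have reached sets of size at least $n^{2/3}$. One of the next $\lceil\Lambda n^{2/3}\rceil$ links joins these sets, except with probability $e^{-\Lambda}$. The proof of Corollary 2.6 therefore gathers all reports in $\tilde O(n^{2/3})$ rounds. For $b\le n$, use the procedure of Lemma 2.8, with every state and record tagged by its key. A node holding all reports selects the smallest key. The cost is $\tilde O(\sqrt{nb}+n^{2/3})$.

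For $b>n$, and for exact gradients, flooding over the backbone costs $O(n)$ rounds.

Use sequential sampling if $b\le n^{1/6}$, and parallel sampling if $n^{1/6}<b\le n$. Every $b$-query then costs $\tilde O(n^{7/12}\sqrt b)$ rounds. Summing as in A.3 proves (c). ∎
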